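# IMMUNIZATION WHEN THE SET OF SHOCKS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maxmin bond portfolio is computed for a given set of interest rate shocks. We study what is lost when this set is unknown. We consider one horizon, no short sales, and bonds paying positive coupons on a common grid of dates.

Suppose that there are bonds maturing at the horizon and at twice the horizon, and that coupons are not too large. Then one portfolio of these two bonds has a worst-case loss within a constant factor of the maxmin loss for every stationary set of shocks. Stationary means convex, symmetric, invariant under translations in maturity, closed under passing to parallel shifts, and formed by shocks with bounded increments. The factor is a very large absolute constant times the ratio of the extreme coupon yields. We characterize all the portfolios with such a guarantee. When coupons are small, they must be invested almost entirely in bonds maturing at the horizon.

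For a second class of sets, which includes those of Fong and Vasicek and of Balbás and Ibáñez, we find the sharp constant. A ladder whose discounted payments are symmetric about the horizon, when it exists, attains twice the ratio of the extreme coupon yields, and the number two cannot be lowered. Both guarantees hold for shocks of any size, and they survive rebalancing as long as the hypotheses persist.

**Key Words and Phrases**

Maxmin Portfolio, Maturity Bond, Duration Puzzle, Dispersion Measure, Model Risk.

## I. Introduction

A portfolio whose duration equals the horizon is protected against parallel shocks (Fisher and Weil (1971)), and it is then a maxmin portfolio (Bierwag and Khang (1979)). Against richer shocks some loss is usually unavoidable, and the recommended portfolio depends on the shocks allowed. Shocks with bounded slope lead to the $M^2$ measure of Fong and Vasicek (1984). Bounded shocks lead to the linear measure $\tilde N$ of Nawalkha and Chambers (1996) and Balbás and Ibáñez (1998). Balbás, Ibáñez and López (2002) show that every dispersion measure arises from some set of shocks.

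Our starting point is Balbás and Ibáñez (1995). They prove that, with zero coupon bonds, the two classical sets give the same maxmin portfolio. With coupon bonds, their examples show that it changes with the set and with its size, which the investor must therefore estimate. The bond maturing at the horizon, or maturity bond, nevertheless appears in many of their solutions.

This agrees with the empirical finding of Bierwag, Fooladi and Roberts (1993), known as the duration puzzle (see also Soto (2001)): duration matching works best when the maturity bond is included. Prisman and Tian (1994) objected that no theory supported this strategy or fixed the weight of that bond.

Later work has greatly improved the solution of the problem for a known set. Luxenberg, Schiele and Boyd (2022) solve it by convex optimization for convex sets. De Vries and Toda (2026) solve it to first order for general liabilities and constraints. In both papers the set is an input. We ask whether one portfolio, chosen without knowing the set, can compete with all the maxmin portfolios at once.

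Under the hypotheses of Section II we obtain the following answers.

1. A portfolio of two bonds has a loss within a constant factor of the maxmin loss for all stationary sets (Theorem 3.1 and Corollary 3.2). The factor depends only on the ratio of the extreme coupon yields.
2. Up to such constants, the worst relative performance of a duration matching portfolio is determined by two numbers: its $M^2$, and the share of its value not paid exactly at the horizon (Theorem 4.2). The second number forces the use of the maturity bond when coupons are small.
3. For the sets that we call regular, an explicit ladder, when available, attains the factor two if coupon yields are equal, and two is the best possible constant (Theorem 5.1 and Proposition 5.3). This gives a formula for the weight of the maturity bond.
4. If the hypotheses remain true after each shock, both guarantees hold against all rebalancing strategies (Theorem 6.1).

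All losses are exact, not first order approximations. The constant that we prove in the first result is very large, so the first two results describe orders of magnitude. The third is the one suited to numerical use.

Seeking one solution that is nearly optimal for a whole family of objectives is familiar in scheduling (Azar *et al.* (2004)). Stationary correlations have been used to select bond portfolios for a known model (Kargin (2002)). We know of no earlier simultaneous guarantee of the above kind in immunization.

Section II gives the hypotheses. Section III states the main inequality, and Section IV its converse. Section V contains the sharp result and some examples. Section VI deals with rebalancing, and Section VII concludes.

## II. Bonds, Shocks and Losses

Payments take place at dates $1,\dots,T$, with discount factors $d_t>0$. The horizon is an integer $m$ with $2\le m\le T$. There are finitely many default free and option free bonds, and short sales are not allowed.

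We identify a portfolio with the probability vector $\mu$, where $\mu_t$ is the share of its present value paid at $t$. We put $\mu_t=0$ outside $\{1,\dots,T\}$. The feasible set $Q$ is the convex hull of the vectors of the bonds. Let

$$S_t(\mu)=\sum_{s\ge t}\mu_s,\qquad F_t(\mu)=\sum_{s\le t}\mu_s,$$

$$D(\mu)=\sum_t t\mu_t=\sum_{t\ge1}S_t(\mu),\qquad M^2(\mu)=\sum_t(t-m)^2\mu_t .$$

The portfolio is *matched* if its duration $D(\mu)$ equals $m$.

For a bond maturing after $t$, the quotient $\mu_t/S_t$ is its coupon at $t$ divided by its forward price at $t$, coupon included. We call it the *coupon yield*. We will use the following hypotheses, where $0<y\le\bar y<1$.

**H1:** Every bond satisfies $\mu_t\ge yS_t(\mu)$ for all $t\ge1$.

**H2:** Every bond satisfies $\mu_t\le\bar yS_t(\mu)$ at all dates before its maturity.

**H3:** There are bonds maturing at $m$ and at $2m$, and $m\bar y\le1/2$.

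For par bonds and a flat rate $r$ per period, one can take $y=\bar y=r/(1+r)$. The inequality in H1 is linear, so it holds for every portfolio. Summing it gives $yD(\mu)\le1$. Hence $my\le1$ whenever a matched portfolio exists.

A *shock* is a real sequence $k=(k_s)_{s\in\mathbb Z}$, where $k_s$ is added to the continuously compounded forward rate for the period $(s-1,s]$. Only $k_1,\dots,k_T$ affect values. The other coordinates allow us to translate shocks. Define $\varphi_k$ by

$$\varphi_k(m)=0,\qquad \varphi_k(t)-\varphi_k(t-1)=-k_t .$$

The value at $m$, as a fraction of the promised amount, and the *loss* on a nonempty set $K$ of shocks are

$$V(\mu,k)=\sum_t\mu_te^{\varphi_k(t)},\qquad L_K(\mu)=1-\inf_{k\in K}V(\mu,k).\tag{1}$$

A maxmin portfolio minimizes $L_K$ on $Q$.

**Definition 2.1.** A nonempty set $K$ is *stationary* if:

i) $K$ is convex and $K=-K$;

ii) $k\in K$ implies $(k_{s+x})_s\in K$ for every integer $x$;

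iii) $k\in K$ implies that the constant sequence with value $k_0$ is in $K$;

iv) $\sup_s|k_{s+1}-k_s|<\infty$ for each $k\in K$.

Thus the investor knows neither the sign of a deformation of the curve nor where it will be located. Condition iii) is automatic if all parallel shifts are admissible. The following sets are stationary, for any $\lambda\ge0$.

**(a)** The shocks with $|k_s-k_t|\le\omega(|s-t|)$ for $s\ne t$, where $\omega\ge0$ is concave and nondecreasing on $[1,\infty)$. The choice $\omega=\lambda$ gives the Balbás–Ibáñez set. The choice $\omega(x)=\lambda x$ gives the Fong–Vasicek set.

**(b)** The shocks with $\|k-c\|_p\le\lambda$ for some constant $c$, where $1\le p\le\infty$. Also, the box $\|k\|_\infty\le\lambda$.

**(c)** The shocks $k_s=c+\lambda E[ZX_s]$ with $c\in\mathbb R$ and $E[Z^2]\le1$, where $(X_s)$ is a given centered, covariance stationary sequence. This is a confidence ellipsoid of a random field model, enlarged by the parallel shifts.

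**(d)** The shocks with $\sum_s(k_s-c)^+\le\lambda$ and $\sum_s(k_s-c)^-\le\lambda$ for some constant $c$. This set allows the price of one maturity to move against all the others.

Fong and Vasicek impose only $k_{s+1}-k_s\le\lambda$. With $c=(k_m+k_{m+1})/2$, that condition implies

$$\varphi_k(m+j)\ge-cj-\lambda j^2/2,\tag{2}$$

with equality for $k_s=c+\lambda(s-m-\tfrac12)$. So the one-sided and two-sided sets give every portfolio the same loss.

**Definition 2.2.** The *ratio* $\rho(\pi)$ of a portfolio $\pi\in Q$ is the least $\rho\ge1$ such that

$$L_K(\pi)\le\rho\,L_K(\mu)$$

for every stationary $K$ and every $\mu\in Q$. It is $\infty$ if no such number exists.

The competitor $\mu$ may be chosen with full knowledge of $K$, and need not be matched.

## III. Existence of Portfolios with a Bounded Ratio

It is not obvious that any portfolio has a finite ratio. Without coupons this can fail. Let $m\ge4$, and consider only zero coupon bonds maturing at $m\pm2$ and $m\pm3$. For $n=2,3$, the set $K_n$ of all $n$-periodic shocks is stationary. Equal weights at $m-n$ and $m+n$ give zero loss on $K_n$. But $K_n$ contains the shock with $\varphi_k(t)=0$ when $n$ divides $t-m$ and $\varphi_k(t)=-1$ otherwise. Every portfolio therefore has a positive loss on $K_2$ or on $K_3$, and its ratio is infinite.

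Coupons remove this obstruction. Define the dispersion measure

$$J(\pi)=1-\pi_m+\frac{M^2(\pi)}{m^2}.\tag{3}$$

**Theorem 3.1.** There is an absolute constant $C\ge1$ with the following property. Let $m\ge2$ and $0<y\le1/m$. Let $\pi$ and $\mu$ be probability vectors on $\{1,\dots,T\}$ such that $D(\pi)=m$ and $\mu_t\ge yS_t(\mu)$ for all $t\ge1$. Then, for every stationary $K$,

$$L_K(\pi)\le C\,\frac{J(\pi)}{my}\,L_K(\mu).\tag{4}$$

**Proof.** See the Appendix. □

The idea is to regard the payments of the competitor as the steps of a random walk on maturities. If the competitor loses little, all admissible shocks are nearly harmonic for a walk close to this one. The coupons make the walk mix over distances of order $m$. In addition, no step goes more than $m$ periods to the left, since nothing is paid before the present. Together these facts force $\varphi_k$ to be close to a linear function, with an error that does not grow with $T$.

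The proof gives $C<10^9$. We have not tried to optimize this number.

**Corollary 3.2.** Assume H1, H2 and H3. A bond maturing at $m$ and a bond maturing at $2m$ can be combined into a matched portfolio $\pi^\circ$. It satisfies $1-\pi^\circ_m\le3m\bar y$ and $J(\pi^\circ)\le6m\bar y$, and therefore

$$\rho(\pi^\circ)\le6C\,\bar y/y .$$

**Proof.** See the Appendix. □

Exact stationarity is not essential. Suppose $K_0\subset K\subset\beta K_0$, with $K_0$ stationary and $\beta\ge1$. The function $x\mapsto1-V(\pi,xk)$ is concave and vanishes at zero. Hence, if $\rho(\pi)$ is finite,

$$L_K(\pi)\le\beta L_{K_0}(\pi)\le\beta\rho(\pi)L_K(\mu)\qquad(\mu\in Q).$$

## IV. Is the Maturity Bond Necessary?

Each of the two terms of $J$ is detected by one family of shocks.

**Proposition 4.1.** Let $\pi'$ be matched and $\rho<\infty$. Suppose that $L_K(\pi)\le\rho L_K(\pi')$ for the Fong–Vasicek sets and the sets (d), for all $\lambda\ge0$. Then $\pi$ is matched, and

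$$M^2(\pi)\le\rho M^2(\pi'),\qquad 1-\pi_m\le\rho(1-\pi'_m).$$

**Proof.** See the Appendix. □

Together with Theorem 3.1, this determines the ratio of every portfolio up to constants.

**Theorem 4.2.** Assume H1, H2 and H3, and let $\pi\in Q$. If $\pi$ is not matched, then $\rho(\pi)=\infty$. If it is matched, then

$$\frac{J(\pi)}{6m\bar y}\le\rho(\pi)\le C\,\frac{J(\pi)}{my},\tag{5}$$

and the share of its capital invested in bonds maturing at $m$ is at least $1-4m\bar y\rho(\pi)$.

**Proof.** See the Appendix. □

So a portfolio that competes within a constant factor on the two families of Proposition 4.1 does so, with a larger constant, on all stationary sets. A portfolio without a maturity bond has ratio at least $1/(4m\bar y)$, however small its $M^2$. This tends to infinity with $1/(m\bar y)$, while the ratio of $\pi^\circ$ stays bounded if $\bar y/y$ does.

This gives an explanation of the duration puzzle that does not require the investor to believe in one particular set of shocks. It also suggests minimizing $J$ among matched portfolios. That is a linear program with two equality constraints, so it has a solution with at most two bonds.

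## V. The Mirror Portfolio

### A. The factor two

For a shock $k$ and $s\ge1$, put

$$a_s(k)=\tfrac12(k_{m+s}-k_{m+1-s}).$$

We call $k$ a *twist* if $k_{m+s}=-k_{m+1-s}\ge0$ for all $s\ge1$. A twist lowers the rates before the horizon and raises the later ones symmetrically.

A nonempty set $K$ is *regular* if for each $k\in K$ there is a twist $k'\in K$ with $a_s(k')\ge a_s(k)$ for all $s$. Neither convexity nor stationarity is required. Sums and unions of regular sets are regular. Let $\rho_{\rm reg}$ be the ratio of Definition 2.2 with regular sets in place of stationary ones.

The sets (a), (b) and (d) are regular. In each case take the twist with $a_s(k')=|a_s(k)|$. For (a), it belongs to the set because, writing $a_s=a_s(k)$, we have $\big||a_s|-|a_t|\big|\le\omega(|s-t|)$ for $s\neq t$ and

$$|a_s|+|a_t|\le\tfrac12\big[\omega(2s-1)+\omega(2t-1)\big]\le\omega(s+t-1).$$

For (b) and (d), use $2|a_s|\le|k_{m+s}-c|+|k_{m+1-s}-c|$.

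The set (c) is regular if $R(n)=E[X_0X_n]$ is nonincreasing for $n\ge0$. Indeed, the variables $A_s=(X_{m+s}-X_{m+1-s})/2$ are orthogonal to all the sums $X_{m+t}+X_{m+1-t}$, and

$$E[A_sA_t]=\tfrac12\big[R(|s-t|)-R(s+t-1)\big]\ge0 .$$

Let $Z'$ be the projection of $Z$ on the closed convex cone generated by the $A_s$. Then $E[Z'^2]\le1$ and $E[Z'A_s]\ge\max\{0,E[ZA_s]\}$. So $k'_s=\lambda E[Z'X_s]$ is the required twist.

A *mirror portfolio* is a portfolio $\pi$ that holds no bond maturing before $m$ and satisfies $\pi_{m+j}=\pi_{m-j}$ for all $j\ge1$. Each coupon received before the horizon is offset by the same present value, equally far after it. Such a portfolio is matched.

**Theorem 5.1.** Let $\pi$ be a mirror portfolio. Let $\mu$ be a probability vector with $F_t(\pi)\le\kappa F_t(\mu)$ for all $t<m$, where $\kappa>0$. Then, for every regular $K$,

$$L_K(\pi)\le2\kappa L_K(\mu).$$

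If the bonds in $\pi$ satisfy H2 and those in $\mu$ satisfy H1, one can take $\kappa=\bar y/y$. In particular, under H1 and H2,

$$\rho_{\rm reg}(\pi)\le2\bar y/y .$$

**Proof.** See the Appendix. □

**Proposition 5.2.** Suppose that $d_t$ is nonincreasing and that there are bonds with a common coupon rate $r>0$ maturing at $m,m+1,\dots,2m-1$. A mirror portfolio exists if

$$O_0:=\sum_{s=1}^{m-1}\frac{r}{(1+r)^s}\,\frac{d_{m-s}}{d_{m+s}}\le1 .$$

It has the fraction $1-O_0$ of its face value in the maturity bond. For par bonds on a flat curve, this weight is

$$2+r-(1+r)^m.\tag{6}$$

**Proof.** See the Appendix. □

**Proposition 5.3.** Consider a flat curve and par bonds of all maturities $1,\dots,m^2$, with $y=\bar y=m^{-2}$. Then

$$\lim_{m\to\infty}\inf_{\pi\in Q}\rho_{\rm reg}(\pi)=2,\qquad \liminf_{m\to\infty}\inf_{\pi\in Q}\rho(\pi)\ge1+\frac{\sqrt3}{2}>1.86 .$$

The second bound holds even if only the Fong–Vasicek sets and the sets (d) are considered.

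**Proof.** See the Appendix. □

The number two is therefore sharp. Little would be gained by restricting Theorem 5.1 to sets that are both regular and stationary.

### B. Some examples

Table 1 gives the mirror portfolio for a five year horizon, a flat curve and annual par bonds. In each row its loss is at most twice the maxmin loss, for every regular set of any size.

The last column is a lower bound on both ratios for every portfolio without the five year bond. Such a portfolio has $\pi_5\le r(1+r)^{-5}$, while the mirror portfolio pays the share $2[1-(1+r)^{-4}]$ away from the horizon. Proposition 4.1 gives the bound

$$\frac{1-r(1+r)^{-5}}{2[1-(1+r)^{-4}]}.$$

At 3%, for instance, the mirror portfolio invests 87% in the maturity bond. Any portfolio that omits this bond loses more than four times the maxmin loss on some regular set. At 10% this bound no longer separates the two strategies.

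## VI. Rebalancing

Khang (1983) extended the classical maxmin property to repeated shocks. Our guarantees also extend.

At each date $n=0,\dots,m-2$ the investor reinvests all wealth, at no cost, in the bonds then traded. A shock from a set $K_n$, fixed in advance, follows immediately. Otherwise forward rates are realized. The available bonds may depend on past shocks.

Wealth, measured in units of a sure payment at $m$, starts at one. At date $n$ it is multiplied by the value $V$ in (1), computed with time counted from $n$ and horizon $m-n$. A *strategy* chooses each portfolio as a function of past shocks. Its loss is one minus the infimum of final wealth over all sequences of shocks.

**Theorem 6.1.** Suppose that H1 and H2 hold, with the same $y$ and $\bar y$, at every rebalancing date and after every history of shocks.

i) Suppose that each $K_n$ is stationary and that H3 always holds for the remaining horizon. Then always choosing $\pi^\circ$ gives a loss at most $6C\bar y/y$ times that of any strategy.

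ii) Suppose that each $K_n$ is regular and that a mirror portfolio always exists. Then always choosing it gives a loss at most $2\bar y/y$ times that of any strategy.

**Proof.** See the Appendix. □

Since coupon yields must stay within fixed bounds, this theorem is intended for bounded sets of shocks. An example is the intersection of a set (a) with a box, which is both stationary and regular.

## VII. Conclusions

With coupon bonds the maxmin portfolio depends on the set of shocks. We have shown that, under H1–H3, knowing which stationary set is the true one reduces the worst-case loss by at most a factor depending only on $\bar y/y$. The portfolios with a guarantee of this order are the matched ones with $J$ of order $my$. For small coupons they consist mainly of maturity bonds.

For regular sets and equal coupon yields, the mirror portfolio attains the sharp factor two whenever it exists. Its weights are computed from current prices alone.

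The best constant in Theorem 3.1 remains unknown. We have not treated several liabilities, short sales or transaction costs, and Theorem 3.1 uses a common grid of coupon dates. The empirical performance of the mirror portfolio remains to be tested.

## Appendix

We write $\|\cdot\|$ for the supremum norm on $\mathbb Z$. Two classical results are used.

*Hardy's inequality* (Duren (1970), Chapter 3). If $f(z)=\sum_{n\ge0}c_nz^n$ is analytic near the closed unit disc, then

$$\sum_{n\ge1}|c_n|\le\frac12\int_{-\pi}^{\pi}|f'(e^{i\theta})|\,d\theta .$$

*Fenchel duality* (Rockafellar (1970), Theorem 31.1). Let $G$ be finite and convex on $\mathbb R^T$, with conjugate $G^*$. Let $\Phi$ be a nonempty convex set on which $G$ is bounded below. Then

$$\inf_\Phi G=\max_\nu\Big\{\inf_{x\in\Phi}\langle\nu,x\rangle-G^*(\nu)\Big\}.$$

The first lemma is a discrete form of the resolvent estimates for convex kernels of Shea and Wainger (1975); see also Gripenberg (1980). The use of Hardy's inequality comes from that literature. We give a proof because uniformity in the kernel is essential here. In this lemma, as in Hardy's inequality, $\pi$ is the usual number.

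**Lemma A.1.** Let $(v_l)_{l\ge0}$ have finite support, with $v_0>0$ and $\beta_n:=v_{n-1}-2v_n+v_{n+1}\ge0$ for $n\ge1$. Then every bounded $g:\mathbb Z\to\mathbb R$ satisfies

$$v_0\|g\|\le2700\,\sup_x\Big|\sum_{l\ge0}v_l\,g(x+l)\Big| .$$

**Proof.** We have $v_l=\sum_n\beta_n(n-l)^+$. Hence $v_0=\sum_n n\beta_n$ and

$$P(z):=\sum_lv_lz^l=\sum_n\beta_nQ_n(z),\qquad Q_n(z)=\sum_{l=0}^{n-1}(n-l)z^l .$$

Let $z=e^{i\theta}$ with $0<\theta\le\pi$, so that $2\theta/\pi\le|1-z|\le\theta$. Then

$$\operatorname{Re}Q_n=\frac n2+\frac{\sin^2(n\theta/2)}{2\sin^2(\theta/2)},\qquad (1-z)Q_n=n-\sum_{l=1}^nz^l.\tag{7}$$

Both $Q_n$ and $(1-z)Q_n$ have nonnegative real part. Also $\operatorname{Re}P\ge v_0/2$ on the unit circle, and hence on the disc. So $1/P=\sum c_nz^n$ is analytic near the closed disc.

If $n\theta<\pi$, then (7) gives $\operatorname{Re}Q_n\ge2n^2/\pi^2\ge n^2/5$. If $n\theta\ge\pi$, then

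$$\sum_{l=1}^n\cos l\theta\le\frac1{2\sin(\theta/2)}\le\frac n2,$$

so $\operatorname{Re}[(1-z)Q_n]\ge n/2$. Splitting the following sum into these two ranges,

$$f(\theta):=\sum_n\frac{\beta_nn^2}{1+n\theta}\le5\operatorname{Re}P+\frac2\theta\operatorname{Re}[(1-z)P]\le7|P| .$$

Next, $|Q_n'|\le\sum_{l<n}l(n-l)\le n^3/6$. Differentiating the second identity in (7) gives

$$(1-z)Q_n'=Q_n-\sum_{l=1}^nlz^{l-1}.$$

Each of the two terms on the right, multiplied by $1-z$, has modulus at most $2n$. Therefore

$$|Q_n'|\le n^3\min\Big\{\frac16,\frac{\pi^2}{(n\theta)^2}\Big\}\le\frac{13n^3}{(1+n\theta)^2},$$

and $|P'|\le-13f'(\theta)$. By Hardy's inequality,

$$\sum_{n\ge1}|c_n|\le\int_0^\pi\frac{|P'|}{|P|^2}\,d\theta\le637\int_0^\pi\frac{-f'}{f^2}\,d\theta\le\frac{637}{f(\pi)}\le\frac{637(1+\pi)}{v_0}.$$

Since $c_0=1/v_0$, we get $\sum_{n\ge0}|c_n|\le2700/v_0$. The lemma follows from the identity $g(x)=\sum_nc_n\sum_lv_l\,g(x+n+l)$. □

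The next lemma is the main step. Its constant does not depend on the total mass of $\nu$ or on how far $\nu$ extends to the right.

**Lemma A.2.** Let $h\ge1$ be an integer and $a>0$. Let $(\nu_j)_{j\in\mathbb Z}$ be nonnegative with finite support, and suppose that

$$\nu_j=0\ \ (j<-2h),\qquad\sum_jj\nu_j=0,\qquad\sum_j\min\{\nu_j,\nu_{j+i}\}\ge a\ \ (1\le i\le h).$$

Put $A\varphi(x)=\sum_j\nu_j[\varphi(x+j)-\varphi(x)]$. If $\varphi:\mathbb Z\to\mathbb R$ has bounded second differences and $\|A\varphi\|\le\ell$, there is a number $b$ such that

$$|\varphi(j)-\varphi(0)-bj|\le2\cdot10^6\,\frac\ell a\Big(1+\frac{j^2}{h^2}\Big)\qquad(j\in\mathbb Z).$$

**Proof.** Write $\nabla_i\psi(x)=\psi(x+i)-\psi(x)$ and $U_i\psi(x)=\sum_{u=0}^{i-1}\psi(x+u)$, so that $\nabla_i=U_i\nabla_1$. All the operators below commute.

*Step 1. Third differences.* The operator $A$ is bounded on the space of functions of at most quadratic growth, with the weighted supremum norm. Its semigroup is $P_t\psi(x)=E\psi(x+X_t)$, where $X$ is the compound Poisson process with jump rates $\nu_j$.

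We use the splitting behind the coupling of Mineka (1973). Fix $1\le i\le h$ and let $\eta_j=\min\{\nu_j,\nu_{j+i}\}$. Then $\nu_j\ge(\eta_j+\eta_{j-i})/2$. So $X$ has an independent component, of rate $\sum_j\eta_j\ge a$, whose jumps are a draw from the normalized $\eta$ plus $i$ times an independent fair coin.

Given the number $N$ of such jumps up to time $t$, we have $X_t=Z+iB$, with $B$ binomial$(N,\frac12)$ and independent of $Z$. The $\ell^1$ distance between the laws of $B$ and $B+1$ is twice the largest binomial probability, which is at most $2/\sqrt{N+1}$. Since $E[1/(N+1)]\le1/(at)$, every bounded $\psi$ satisfies

$$\|\nabla_iP_t\psi\|\le2\min\{1,(at)^{-1/2}\}\|\psi\|.\tag{8}$$

Let $1\le i,i',i''\le h$, and apply $\nabla_i\nabla_{i'}\nabla_{i''}$ to

$$\varphi=P_t\varphi-\int_0^tP_sA\varphi\,ds .$$

The first term on the right tends to zero as $t\to\infty$, by (8) applied to the bounded function $\nabla_{i'}\nabla_{i''}\varphi$. In the integral, write $P_s=P_{s/3}^3$ and apply (8) three times. This gives

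$$\|\nabla_i\nabla_{i'}\nabla_{i''}\varphi\|\le8\ell\int_0^\infty\min\{1,(as/3)^{-3/2}\}\,ds=\frac{72\ell}a=:\delta.\tag{9}$$

For second differences the same integral diverges, and a different argument is needed.

*Step 2. Second differences.* Define

$$w_n=\sum_j\nu_j(j-n)^+\quad(n\ge0),\qquad w_n=\sum_j\nu_j(n-j)^+\quad(n\le0).$$

The two formulas agree at $0$ because $\sum_j j\nu_j=0$. The sequence $w$ is nonnegative, has finite support and vanishes for $n\le-2h$. Its centered second difference is $\nu_n$ at $n\ne0$ and $-\sum_{j\ne0}\nu_j$ at $0$. Summation by parts gives

$$A\varphi(x)=\sum_nw_n\nabla_1^2\varphi(x+n-1).$$

Apply $U_h^2$. The bounded function $g=\nabla_h^2\varphi$ then satisfies

$$\Big|\sum_nw_n\,g(x+n)\Big|\le h^2\ell\qquad(x\in\mathbb Z).\tag{10}$$

Put $v_0=\sum_{n\le h}w_n$ and $v_l=w_{h+l}$ for $l\ge1$. Since $v_0\ge w_h$ and $w$ is convex on $n\ge0$, the sequence $v$ is convex.

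To bound $v_0$ from below, write $w_0$ as the average of its two expressions. This gives

$$v_0\ge\frac12\sum_j\nu_j\min\{|j|,h\}^2 .$$

Now use $\nu_j\ge(\eta_j+\eta_{j-h})/2$, with $\eta$ defined for $i=h$. At least one of $|j|$ and $|j+h|$ is at least $h/2$, so $v_0\ge ah^2/16$.

By (9), $|g(x+n)-g(x+h)|\le3\delta$ for $-2h\le n\le h$. Therefore (10) implies

$$\Big|\sum_{l\ge0}v_l\,g(x+h+l)\Big|\le h^2\ell+3\delta v_0 .$$

Lemma A.1 yields $\|g\|\le2700\,(16+216)\,\ell/a$.

For $1\le i,i'\le h$, the function $h^{-2}U_h^2\nabla_i\nabla_{i'}\varphi=h^{-2}U_iU_{i'}g$ has norm at most $\|g\|$. The operator $h^{-2}U_h^2$ is an average of translations by at most $2h$. By (9), it changes $\nabla_i\nabla_{i'}\varphi$ by at most $2\delta$. Hence

$$\|\nabla_i\nabla_{i'}\varphi\|\le\|g\|+2\delta\le\gamma:=630000\,\ell/a.\tag{11}$$

*Step 3. Linear approximation.* For $j\ge1$ we have the identity

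$$\sum_{x=0}^{h-1}\nabla_j\varphi(x)=\sum_{x=0}^{j-1}\nabla_h\varphi(x).$$

By (11) and telescoping, each term in either sum differs from the term with $x=0$ by at most $\lceil j/h\rceil\gamma$. Divide by $h$ and put $b=\nabla_h\varphi(0)/h$. Then

$$|\varphi(j)-\varphi(0)-bj|\le(1+j/h)^2\gamma .$$

By reflection, the same bound holds for $j<0$, with $|j|$ on the right and with the slope $b'=[\varphi(0)-\varphi(-h)]/h$. By (11), $|b-b'|\le\gamma/h$. So for all $j$ the error with slope $b$ is at most

$$\big[(1+|j|/h)^2+|j|/h\big]\gamma\le3(1+j^2/h^2)\gamma .\qquad\square$$

**Proof of Theorem 3.1.** Put $L=L_K(\mu)$. Since $0\in K$, we have $0\le L\le1$. Let

$$c=\sup\{|k_s|:k\in K,\ s\in\mathbb Z\}\in[0,\infty].$$

If $c=0$ there is nothing to prove. Otherwise, by Definition 2.1, $K$ contains every constant of absolute value less than $c$. We distinguish three cases.

*Case 1: $L\ge my/100$.* Since $V(\pi,k)\ge\pi_m$, we have $L_K(\pi)\le J(\pi)\le100J(\pi)L/(my)$.

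*Case 2: $D(\mu)\le3m/4$.* Let $\varepsilon=\min\{c,y/8\}$ and $z=1+\varepsilon$. The constant shock $k=-\log z$ belongs to $K$. Write $S_t=S_t(\mu)$ and $Y=\sum_{t\ge1}S_tz^{t-1}$. Summation by parts gives $V(\mu,k)=z^{-m}(1+\varepsilon Y)$.

The hypothesis on $\mu$ gives $\sum_{t>u}S_t\le S_u/y$. Thus

$$Y-D(\mu)=\varepsilon\sum_{u\ge1}z^{u-1}\sum_{t>u}S_t\le\frac{\varepsilon Y}y\le\frac Y8,$$

and $Y\le6m/7$. As $m\varepsilon\le1/8$,

$$L\ge1-\frac{1+6m\varepsilon/7}{1+m\varepsilon}\ge\frac{m\varepsilon}8 .$$

If $\varepsilon=y/8$, we are in Case 1. If $\varepsilon=c$, the inequality $1-e^x\le-x$ gives

$$L_K(\pi)\le c\sum_t\pi_t|t-m|\le\tfrac12cmJ(\pi)\le4J(\pi)L .$$

This suffices because $my\le1$.

*Case 3: $L<my/100$ and $D(\mu)>3m/4$.* We first pass to a linear problem. A relative entropy dual of this kind is also used by Luxenberg, Schiele and Boyd (2022).

Apply Fenchel duality to $G(x)=\sum_t\mu_t(e^{x_t}-1)$ and $\Phi=\{(\varphi_k(t))_{t=1}^T:k\in K\}$. We obtain a vector $\bar\nu$ such that $L=\ell+\sum_tI_t$, where

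$$\ell=\sup_{k\in K}\Big(-\sum_t\bar\nu_t\varphi_k(t)\Big),\qquad I_t=\sup_{x\in\mathbb R}\{\bar\nu_tx-\mu_t(e^x-1)\}.$$

All these terms are nonnegative, so $\ell\le L$ and $\sum_tI_t\le L$. Finiteness of $I_t$ forces $\bar\nu_t\ge0$. The choice $x=-1$ gives $\bar\nu_t\ge\mu_t/2-I_t$. Extend $\bar\nu$ and $I$ by zero to $\mathbb Z$.

Put $h=\lfloor m/2\rfloor$ and $\nu_j=\bar\nu_{m+j}$. Then $h\ge m/3$ and $\nu_j=0$ for $j<-2h$. For $t\ge1$ and $1\le i\le h$ we have $\min\{\mu_t,\mu_{t+i}\}\ge yS_{t+i}(\mu)$. Hence

$$\sum_j\min\{\nu_j,\nu_{j+i}\}\ge\frac y2\big(D(\mu)-h\big)-2L\ge\frac{my}8-\frac{my}{50}\ge\frac{my}{10}.\tag{12}$$

Take $k\in K$ and put $\varphi(j)=\varphi_k(m+j)$. This function has bounded second differences. All translates of $k$ and of $-k$ belong to $K$, so the definition of $\ell$ gives $\|A\varphi\|\le\ell$.

It remains to center $\nu$. Let $\sigma=\sum_jj\nu_j$. The constant shocks show that $\sigma=0$ if $c=\infty$, and that $c|\sigma|\le\ell$ otherwise. If $\sigma\ne0$, add the mass $|\sigma|$ to $\nu$ at $j=-\operatorname{sign}\sigma$. The new sequence has mean zero, and it still satisfies the support condition and (12). Since $\|\nabla_1\varphi\|\le c$, it satisfies $\|A\varphi\|\le2\ell\le2L$.

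Apply Lemma A.2 with $a=my/10$. Since $\pi$ is matched and $\varphi(0)=0$,

$$\begin{aligned}1-V(\pi,k)&\le-\sum_{j\ne0}\pi_{m+j}\big[\varphi(j)-bj\big]\\&\le2\cdot10^6\,\frac{20L}{my}\sum_{j\ne0}\pi_{m+j}\Big(1+\frac{9j^2}{m^2}\Big)\le4\cdot10^8\,\frac{J(\pi)}{my}\,L .\end{aligned}$$

Taking the supremum over $k\in K$ completes the proof. □

**Proof of Corollary 3.2.** By H2, the maturity bond pays a share at most $m\bar y$ before $m$. Its duration lies between $m-\bar ym^2/2$ and $m$.

The bond maturing at $2m$ has $S_t\ge(1-\bar y)^{t-1}$ for $1\le t\le2m$. Since $2m\bar y\le1$, its duration is at least

$$\frac{1-e^{-2m\bar y}}{\bar y}\ge2m(1-e^{-1})\ge\frac{5m}4 .$$

So a matched combination exists, and its weight on the second bond is at most $2m\bar y$. Thus $1-\pi^\circ_m\le3m\bar y$. All its payments satisfy $|t-m|\le m$, whence $J(\pi^\circ)\le2(1-\pi^\circ_m)\le6m\bar y$. Now apply Theorem 3.1. □

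**Proof of Proposition 4.1.** For $\lambda=0$ the sets consist of the constant shocks. A matched portfolio has zero loss on this set, by Jensen's inequality. An unmatched portfolio has a positive loss, since the derivative of its value at the zero shock is not zero. So $\pi$ is matched.

Let $\mu$ be any matched portfolio. On the Fong–Vasicek set, (2) and its case of equality give

$$\sum_j\mu_{m+j}\big(1-e^{-\lambda j^2/2}\big)\le L_K(\mu)\le\lambda M^2(\mu)/2 .$$

Thus $L_K(\mu)/\lambda\to M^2(\mu)/2$ as $\lambda\to0$. This proves the first inequality.

On the set (d) we have $\varphi_k(m+j)\ge-cj-\lambda$. Since $e^{-cj}\ge1-cj$ and $\mu$ is matched,

$$V(\mu,k)\ge\mu_m+e^{-\lambda}(1-\mu_m).$$

Equality holds for the shock with $k_{m+1}=-k_m=\lambda$ and all other coordinates zero. So $L_K(\mu)=(1-e^{-\lambda})(1-\mu_m)$, which proves the second inequality. □

**Proof of Theorem 4.2.** Apply Proposition 4.1 with $\pi'=\pi^\circ$. A finite ratio forces $\pi$ to be matched and gives $J(\pi)\le\rho(\pi)J(\pi^\circ)\le6m\bar y\rho(\pi)$.

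The upper bound in (5) is Theorem 3.1. That bound is at least one, as one sees by taking $\mu=\pi$ in (4) with a set (d) and $\lambda>0$.

Finally, let $\alpha$ be the share invested in bonds maturing at $m$. By H2, $\pi_m\le\alpha+\bar y$. By Proposition 4.1, $1-\pi_m\le3m\bar y\rho(\pi)$. Hence $\alpha\ge1-4m\bar y\rho(\pi)$. □

**Proof of Theorem 5.1.** Let $k\in K$, and let $k'\in K$ be a twist given by regularity. Put

$$u_j=1-\exp\Big(-\sum_{s=1}^ja_s(k')\Big).$$

Then $0=u_0\le u_1\le\cdots$ and $1-V(\mu,k')=\sum_t\mu_tu_{|t-m|}$.

We have $\varphi_k(m+j)+\varphi_k(m-j)=-2\sum_{s=1}^ja_s(k)$. By convexity of the exponential,

$$e^{\varphi_k(m+j)}+e^{\varphi_k(m-j)}\ge2(1-u_j).$$

Using the symmetry of $\pi$ and summing by parts,

$$\begin{aligned}1-V(\pi,k)&\le2\sum_{j=1}^{m-1}\pi_{m-j}u_j=2\sum_{j=1}^{m-1}(u_j-u_{j-1})F_{m-j}(\pi)\\&\le2\kappa\sum_{j=1}^{m-1}\mu_{m-j}u_j\le2\kappa\big(1-V(\mu,k')\big)\le2\kappa L_K(\mu).\end{aligned}$$

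For the second assertion, let $1\le t<m$. By H2, the concavity of $x\mapsto1-(1-x)^t$, and H1,

$$F_t(\pi)\le1-(1-\bar y)^t\le\frac{\bar y}y\big[1-(1-y)^t\big]\le\frac{\bar y}yF_t(\mu).\qquad\square$$

**Proof of Proposition 5.2.** Normalize the total face value to one. Define $O_{m-1}=0$ and

$$(1+r)O_{s-1}=O_s+r\,d_{m-s}/d_{m+s}\qquad(s=m-1,\dots,1).$$

This gives the stated $O_0$. Buy the face value $1-O_0$ of the bond maturing at $m$, and the face value

$$x_s=O_{s-1}-O_s=r\big(d_{m-s}/d_{m+s}-O_{s-1}\big)$$

of the bond maturing at $m+s$. If $O_{s-1}\le1$, then $x_s\ge0$ and $O_s\le1$. By induction all holdings are nonnegative.

The payment at $m-s$ is $r$. The payment at $m+s$ is $rO_{s-1}+x_s=r\,d_{m-s}/d_{m+s}$. Their present values are equal. For $d_t=(1+r)^{-t}$ we get $O_0=(1+r)^m-(1+r)$, which gives (6). □

**Proof of Proposition 5.3.** For large $m$ a mirror portfolio exists, by Proposition 5.2. It has $\rho_{\rm reg}\le2$ by Theorem 5.1. It remains to prove the lower bounds.

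For $i=0,1,2$ let

$$p_i=\sum_{t=1}^{m-1}(m-t)^i\,y(1-y)^{t-1}.$$

These are the moments about $m$ of the payments before $m$ of any bond with maturity at least $m$. For every other portfolio these moments are at least as large, because $F_t\ge1-(1-y)^t$. As $m\to\infty$,

$$mp_0\to1,\qquad p_1\to1/2,\qquad p_2/m\to1/3 .$$

We use two competitors. The bond maturing at $m+1$ has duration at least $m+1-ym(m+1)/2>m$. Its matched combination $\pi'$ with the maturity bond has $\pi'_{m+1}=p_1$. So $M^2(\pi')=p_2+p_1=(1+o(1))p_2$.

The longest bond has duration at least $(1-e^{-1})m^2$. Its weight in its matched combination $\pi''$ with the maturity bond is $O(m^{-2})$. So $1-\pi''_m=(1+o(1))p_0$.

Suppose that $\pi$ is within a factor $\rho\le2$ of every competitor on the two families of Proposition 4.1. Then $\pi$ is matched, and

$$1-\pi_m\le(\rho+o(1))p_0,\qquad M^2(\pi)\le(\rho+o(1))p_2.\tag{13}$$

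Its payments after $m$ therefore have mass at most $(\rho-1+o(1))p_0$ and second moment at most $(\rho-1+o(1))p_2$. Their first moment is at least $p_1$, because $\pi$ is matched. By the Cauchy–Schwarz inequality,

$$p_1^2\le(\rho-1+o(1))^2p_0p_2,$$

that is, $\rho\ge1+\sqrt3/2-o(1)$.

Now suppose that $\rho=\rho_{\rm reg}(\pi)\le2$, so that (13) still holds. Consider the set

$$K=\{k:\ k_m=k_{m+1},\ |k_s-k_m|\le\lambda\text{ for all }s\}.$$

It is regular, by means of the twist with $a_1=0$ and $a_s=\lambda$ for $s\ge2$. On this set $\varphi_k(m+j)\ge-k_mj-\lambda(|j|-1)^+$, with equality for that twist. As in the proof of Proposition 4.1, every matched $\mu$ satisfies

$$\lim_{\lambda\to0}L_K(\mu)/\lambda=\sum_j\mu_{m+j}(|j|-1)^+ .$$

For $\pi'$ this sum is at most $p_1$. For $\pi$ it is at least $2p_1-(1-\pi_m)$, which is $2p_1-o(1)$ by (13). Hence $\rho\ge2-o(1)$. □

**Proof of Theorem 6.1.** Let $\rho\ge1$ be the stated factor. Let $u_n\in[0,1]$ be the supremum, over all histories, of the loss $L_{K_n}$ of the proposed portfolio at date $n$. The proposed strategy ends with wealth at least $\prod_n(1-u_n)$.

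Theorems 3.1 and 5.1 compare probability vectors, which need not come from the same market. So every portfolio $\mu$ available at date $n$, after any history, satisfies $L_{K_n}(\mu)\ge u_n/\rho$. Against any strategy, choose at each date a shock arbitrarily close to the worst one. This shows that the infimum of its final wealth is at most $\prod_n(1-u_n/\rho)$.

The function $f(x)=1-\prod_n(1-xu_n)$ is concave on $[0,1]$, and $f(0)=0$. Therefore $f(1)\le\rho f(1/\rho)$, which is the assertion. □

## Table 1: Mirror Portfolios for a Five Year Horizon

Percentage of capital invested in each annual par bond, with a flat curve.

| Rate | 5 years | 6 years | 7 years | 8 years | 9 years | Lower bound on the ratio without the 5 year bond |
|---|---|---|---|---|---|---|
| 1% | 95.90 | 0.98 | 1.01 | 1.04 | 1.07 | 12.6 |
| 3% | 87.07 | 2.79 | 3.07 | 3.37 | 3.69 | 4.3 |
| 5% | 77.37 | 4.38 | 5.17 | 6.05 | 7.04 | 2.7 |
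| 10% | 48.95 | 6.99 | 10.24 | 14.33 | 19.49 | 1.4 |
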